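# Learning Dictionaries from Arbitrary Supports and Leptokurtic Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning is the task of recovering a matrix $A$ from samples $X=AZ$ whose coefficients $Z$ are hidden. Known polynomial-time guarantees typically ask that the support of $Z$ be random, weakly correlated, or random in a portion of the samples. Awasthi and Vijayaraghavan (2018) asked whether efficient recovery is possible when the supports are arbitrary. We show that it is, provided that the nonzero values are independent and centered, with kurtosis above the Gaussian value 3. The supports may have any size and any dependence, as long as each atom is used with inverse-polynomial frequency. The result holds for every dictionary of full column rank. It also holds for non-degenerate incoherent overcomplete dictionaries, including random ones with nearly $n^{6/5}$ atoms in dimension $n$. For Gaussian values and full column rank, our condition on the supports is exactly the condition for identifiability. Below kurtosis 3, no method based on moments of order at most four can handle all supports. Our algorithms solve convex programs on the fourth moment tensor, which we prove to be exact however strongly the supports are correlated.

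## 1. Introduction

Many kinds of data are well described as combinations of a few features from a common collection. The collection is called a *dictionary*, its elements are *atoms*, and the atoms present in one sample form its *support*. Features rarely occur independently. Neighboring edges in an image, for instance, tend to be active together (Hyvärinen et al., 2001).

Algorithms with recovery guarantees leave little room for such structure. They assume independent or nearly independent supports (Spielman et al., 2012; Arora et al., 2014; Sun et al., 2017), or they treat co-occurrence as an error that must be small (Barak et al., 2015; Ma et al., 2016). Awasthi and Vijayaraghavan (2018) therefore asked for efficient algorithms when the values are random but the supports are arbitrary. They solved a semirandom version, in which supports have size $\tilde O(\sqrt n)$ and some of them are drawn uniformly at random.

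In this work, we remove both the random portion and the bound on the support size. We assume instead that the values are *leptokurtic*, meaning that their kurtosis exceeds 3. This covers the Laplace distribution and every other non-Gaussian scale mixture of Gaussians with eight finite moments. Some condition on the values is unavoidable, since the problem with arbitrary supports is not identifiable for Gaussian or for Rademacher values.

We make three **main contributions**:

1. For dictionaries of full column rank, we show that a semidefinite relaxation of fourth-moment maximization is exact under a pairwise condition. The same condition is necessary for the unrelaxed problem to single out the true atoms.
2. For incoherent overcomplete dictionaries, we show that trace minimization undoes the symmetrization in the fourth moment tensor. One dual certificate, which depends only on the dictionary, serves all support distributions.
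3. We deduce polynomial-time recovery from arbitrary supports for leptokurtic values, and show that the threshold 3 is sharp for fourth-order methods.

## 2. Motivating Example

The following example shows why strong co-occurrence need not be treated as noise.

**Example 1.** Let $a_1,\dots,a_m$ be an orthonormal basis of $\mathbb R^m$, with $m$ even and the indices arranged on a cycle. Each sample uses a uniformly random window of $m/2$ consecutive atoms, with independent standard Gaussian values. Let $\sigma\in\{0,1\}^m$ indicate the window. These supports are dense, and adjacent atoms are separated in only a $2/m$ fraction of the samples.

For a candidate orthonormal basis $b_1,\dots,b_m$, put
$$w_{ij}=\sum_k\langle b_k,a_i\rangle^2\langle b_k,a_j\rangle^2 .$$
The matrix $w$ is symmetric and nonnegative, and its rows sum to one. Conditioning on the window gives
$$\frac13\sum_k\mathbb E\langle b_k,X\rangle^4=\sum_{i,j}w_{ij}\,\mathbb E[\sigma_i\sigma_j]=\frac m2-\frac12\sum_{i\ne j}w_{ij}\,\mathbb P(\sigma_i\ne\sigma_j).$$
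A basis that mixes two atoms therefore loses an amount proportional to how often they are separated.

The calculation uses only that $w$ is symmetric and doubly stochastic. We will see that this property follows from convex constraints on the tensor $\sum_kb_k^{\otimes4}$, so the search over bases can be relaxed at no cost.

## 3. Recovery from Arbitrary Supports

### 3.1 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Let $\mathbb S$ be the Euclidean space of symmetric matrices of the ambient dimension. Let $\mathbb O$ be the space of self-adjoint operators on $\mathbb S$, with identity $\mathrm{Id}$.

We identify $K\in\mathbb O$ with a tensor $K_{abcd}$ that is invariant under $a\leftrightarrow b$, under $c\leftrightarrow d$ and under $(a,b)\leftrightarrow(c,d)$. Thus $K(Q)_{ab}=\sum_{c,d}K_{abcd}Q_{cd}$, and $P\otimes Q$ is the operator $H\mapsto\langle Q,H\rangle P$. The orthogonal projection of $\mathbb O$ onto the fully symmetric tensors is
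$$(\operatorname{Sym}K)_{abcd}=\tfrac13\,(K_{abcd}+K_{acbd}+K_{adbc}).$$

**Data Generating Process.** We observe $N$ independent samples of $X=AZ$, where $A\in\mathbb R^{n\times m}$ has columns $a_1,\dots,a_m$ and $m\ge2$. Write $P_j=a_ja_j^\top$. Throughout, we assume that $\mathbb EZ_j^8\le B$ for some $B\ge1$, and that
$$\mathbb E[Z_iZ_j]=0\ \text{ if } i\ne j,\qquad \mathbb E[Z_iZ_jZ_kZ_l]=0\ \text{ if } i\notin\{j,k,l\}.\tag{1}$$

Our main instance is the *scale model* $Z_j=\sigma_j\xi_j$. The random vector $\sigma\ge0$ has an arbitrary joint law. The *values* $\xi_j$ are independent of each other and of $\sigma$, with mean zero, variance one and kurtosis $\beta_j=\mathbb E\xi_j^4$. Condition (1) then holds automatically. One may think of $\sigma$ as an unobserved environment that sets the variance of each source. The *support model* is the special case $\sigma\in\{0,1\}^m$, where we write $p_j=\mathbb P(\sigma_j=1)$.

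The samples need not be identically distributed. All proofs remain valid if population moments are read as averages over the $N$ samples. In particular, an adversary may fix the whole list of supports before the values are drawn.

**Objective.** The order and signs of the atoms cannot be determined. We fix their scale by a normalization in each theorem.

**Definition 1 (Recovery).** A matrix $\hat A$ *$\varepsilon$-recovers* $A$ if $\|\hat A-AR\|_F\le\varepsilon\|A\|$ for some signed permutation matrix $R$.

The learner knows $m$ and the numerical bounds in our assumptions. Running time counts arithmetic operations, Gaussian draws and eigendecompositions. Convex programs are solved only to inverse-polynomial accuracy.

### 3.2 Assumptions

The dependence between the coefficients enters our analysis through two objects.

**Definition 2 (Energy matrix and contrasts).** The *energy matrix* $C$ has entries
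$$C_{ij}=\mathbb E[Z_i^2Z_j^2]\quad(i\ne j),\qquad C_{jj}=\tfrac13\mathbb E[Z_j^4].$$
The *contrast* of a pair $i\ne j$ is $D_{ij}=\bar C_{ii}+\bar C_{jj}-2\bar C_{ij}$, where $\bar C$ is the energy matrix of the standardized coefficients $Z_j/\sqrt{\mathbb EZ_j^2}$.

**Lemma 3 (Fourth moments).** Let $T=\frac13\mathbb E[X^{\otimes4}]$ and $K^\star=\sum_{i,j}C_{ij}\,P_i\otimes P_j$. Then $T=\operatorname{Sym}K^\star$.

All proofs are in Appendix A. In the scale model, with $V_j=\sigma_j^2/\mathbb E\sigma_j^2$, substitution gives
$$C=\mathbb E\big[(\sigma\circ\sigma)(\sigma\circ\sigma)^\top\big]+\operatorname{diag}\Big(\tfrac{\beta_j-3}{3}\,\mathbb E\sigma_j^4\Big),\tag{2}$$
$$D_{ij}=\mathbb E(V_i-V_j)^2+\tfrac{\beta_i-3}{3}\,\mathbb EV_i^2+\tfrac{\beta_j-3}{3}\,\mathbb EV_j^2.\tag{3}$$
In both formulas the dependence sits in the first term. That term can be large, but it is always positive semidefinite in (2) and nonnegative in (3).

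For dictionaries of full column rank we need only the following.

**Assumption 4 (Positive contrasts).** There is $\gamma>0$ such that $D_{ij}\ge\gamma$ for all $i\ne j$.

For Gaussian values in the support model, a positive $\gamma$ exists exactly when every two atoms are sometimes separated by a support. The assumption also covers lighter tails when co-occurrence is moderate. Indeed, in the support model,
$$3p_ip_jD_{ij}=\beta_ip_j+\beta_jp_i-6\,\mathbb P(\sigma_i=\sigma_j=1).$$
So $\mathbb P(\sigma_i=\sigma_j=1)<(p_i+p_j)/6$ suffices for every law of the values.

For overcomplete dictionaries we restrict the geometry of the atoms. Put
$$\rho=\max_{i\ne j}|\langle a_i,a_j\rangle|,\qquad s=\|A\|^2,\qquad\Gamma_{ij}=\langle P_i,P_j\rangle=\langle a_i,a_j\rangle^2 .$$

**Assumption 5 (Non-degenerate incoherence).** The atoms have unit norm, and there is $\lambda\in(0,1]$ such that
$$\Gamma\succeq\lambda I\qquad\text{and}\qquad16\,\rho\,s\,m^{1/4}\le\lambda .$$

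The first inequality says that the $P_j$ are linearly independent. This is a standard requirement of fourth-order methods even for independent sources (De Lathauwer et al., 2007; Goyal et al., 2014). When $s$ and $\lambda$ are constants, the second inequality permits coherence of order $n^{-1/4}$, well above the customary $\tilde O(n^{-1/2})$.

**Lemma 6 (Random dictionaries).** There is an absolute constant $c>0$ with the following property. If $n\le m\le c\,n^{6/5}(\log n)^{-2/5}$ and the atoms are independent and uniform on the unit sphere, then Assumption 5 holds with $\lambda=1/2$, with probability $1-o(1)$ as $n\to\infty$.

### 3.3 Recovery Results

Our first theorem requires only linear independence of the atoms.

**Theorem 7 (Full column rank).** Let $A$ have full column rank, and normalize so that $\mathbb EZ_j^2=1$. Suppose that Assumption 4 holds. With $\operatorname{poly}(n,B,1/\gamma,1/\varepsilon,1/\delta)$ samples and time, Algorithm 1 returns, with probability at least $1-\delta$, a matrix
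$$\hat A=A(R+\Delta),\qquad\|\Delta\|_F\le\varepsilon,$$
where $R$ is a signed permutation matrix. In particular, $\hat A$ $\varepsilon$-recovers $A$.

The second theorem allows more atoms than dimensions.

**Theorem 8 (Overcomplete dictionaries).** Suppose that Assumption 5 holds and that $C\succeq\gamma I$ for some $\gamma>0$. With $\operatorname{poly}(n,B,1/\lambda,1/\gamma,1/\varepsilon,1/\delta)$ samples and time, Algorithm 2 $\varepsilon$-recovers $A$ with probability at least $1-\delta$.

Both polynomials have absolute constant degree. Together with (2) and (3), the theorems give our answer to the question of arbitrary supports.

**Corollary 9 (Arbitrary supports).** Consider the support model with $p_j\ge p>0$, $\mathbb E\xi_j^8\le B$ and $\beta_j\ge3+\alpha$ for all $j$, where $\alpha\ge0$. Each statement below holds whenever its $\gamma$ is positive.

1. If $A$ has full column rank, then Theorem 7 applies to the dictionary with atoms $\sqrt{p_j}\,a_j$, with moment bound $B/p^3$ and
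$$\gamma=\tfrac{2\alpha}3+\min_{i\ne j}\mathbb P(\sigma_i\ne\sigma_j).$$
2. If $A$ satisfies Assumption 5, then Theorem 8 applies with
$$\gamma=\tfrac{\alpha p}3+\lambda_{\min}\big(\mathbb E[\sigma\sigma^\top]\big).$$

In particular, if $\alpha>0$, then recovery is possible for every support distribution, at a cost polynomial in $1/\alpha$, $1/p$ and the remaining parameters.

In words, leptokurtic values make it enough that each atom is used. A support may even contain more atoms than there are dimensions.

Gaussian values are covered in the semirandom setting as well. Suppose that a fraction $\nu$ of the support distribution is uniform on the sets of size $k$, for any $1\le k<m$. Then
$$\mathbb E[\sigma\sigma^\top]\succeq\nu\,\frac{k(m-k)}{m(m-1)}\,I\succeq\frac\nu m\,I .$$

The next statement shows in what sense our conditions are sharp.

**Proposition 10 (Sharpness).**

1. Let $A$ be orthogonal and $\mathbb EZ_j^2=1$. The atoms form the unique maximizer of $\sum_k\mathbb E\langle b_k,X\rangle^4$ over orthonormal bases, up to order and signs, if and only if all contrasts are positive.
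2. In the scale model with Gaussian values and $A$ of full column rank, all contrasts are nonnegative. If one vanishes, then $A$ is not identifiable up to order and scaling.
3. For every symmetric law of the values with kurtosis at most 3, there is a support distribution with all $p_j\ge1/3$ under which the moments of $X$ of order at most four are the same for all orthogonal $A$.
4. For Rademacher values, two invertible dictionaries with no parallel atoms can generate the same distribution, with every atom in use.

## 4. Algorithms

Both algorithms take a tolerance $\eta$, which the proofs set to an inverse polynomial. For data $y_1,\dots,y_N$, the *empirical tensor* is $\hat T=\frac1{3N}\sum_ty_t^{\otimes4}$.

### 4.1 Full Column Rank

After whitening, the atoms are nearly an orthonormal basis of $\mathbb R^m$. For every orthonormal basis, the tensor $\sum_kb_k^{\otimes4}$ belongs to the convex set
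$$\mathcal W=\{W\in\mathbb O:\ W=\operatorname{Sym}W,\ \ W\succeq0,\ \ W(I)=I\}.$$

**Algorithm 1.**

1. Factor $\frac1N\sum_tx_tx_t^\top=FF^\top$ with $F\in\mathbb R^{n\times m}$. Form the empirical tensor $\hat T$ of the vectors $F^+x_t$, where $F^+$ is the pseudoinverse.
2. Find $\hat W\in\mathcal W$ that maximizes $\langle\hat T,W\rangle$ up to an additive error $\eta^2$.
3. Draw a standard Gaussian element $G$ of $\mathbb S$. Let $\hat U$ be an orthogonal matrix of eigenvectors of $\hat W(G)$, and return $\hat A=F\hat U$.

Every element of $\mathcal W$ has trace $m$, and $\mathcal W$ contains the positive definite point $(I\otimes I+2\,\mathrm{Id})/(m+2)$. Step 2 therefore takes polynomial time by the ellipsoid method (Grötschel et al., 1988).

### 4.2 Overcomplete Dictionaries

Overcomplete atoms cannot be made orthogonal. Instead, we recover $K^\star$ from its symmetrization $T$. The range of $K^\star$ is $\operatorname{span}\{P_j\}$, from which we extract the atoms by the FOOBI method of De Lathauwer et al. (2007). Below, scalar functions act on the eigenvalues of an operator, and $\operatorname{clip}(t)=\min(1,\max(0,t))$.

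**Algorithm 2.**

1. Form the empirical tensor $\hat T$ of the samples. Find $\hat K\succeq0$ in $\mathbb O$ that minimizes
$$\operatorname{tr}K+2n\,\|\operatorname{Sym}K-\hat T\|_F$$
up to an additive error $\eta$.
2. Set $\hat\Pi=\operatorname{clip}(\hat K/(\gamma\lambda))$. Define the self-adjoint map $\hat{\mathcal M}(K)=\hat\Pi\operatorname{Sym}(\hat\Pi K\hat\Pi)\hat\Pi$ on $\mathbb O$, and set $\hat{\mathcal R}=\operatorname{clip}(2\hat{\mathcal M}-1)$.
3. With $f(t)=\max(t,\lambda/2)^{-1/2}$, set $\hat\Psi=f(\hat{\mathcal R}(\mathrm{Id}))$. Draw a standard Gaussian element $G$ of $\mathbb O$, and set $\hat H=\hat\Psi\,\hat{\mathcal R}(G)\,\hat\Psi$.
4. Let $\hat U_1,\dots,\hat U_m\in\mathbb S$ be unit eigenvectors of $\hat H$ for its $m$ eigenvalues of largest modulus. Return as $\hat a_j$ a unit eigenvector of the matrix $\hat\Psi^{-1}(\hat U_j)$ for its eigenvalue of largest modulus.

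Comparison with $K=0$ shows that the minimizers in Step 1 have trace at most $2n\|\hat T\|_F$. This step is thus a bounded convex problem, and it also takes polynomial time.

## 5. Related Work

For square dictionaries with independent supports, Spielman et al. (2012) handle $O(\sqrt n)$ nonzero coefficients, and Sun et al. (2017) reach constant density. For incoherent overcomplete dictionaries, Agarwal et al. (2013) and Arora et al. (2014) use random or nearly independent supports of size at most about $\sqrt n$. Novikov and White (2023) reach almost linear size with uniform supports. Barak et al. (2015), Ma et al. (2016) and Schramm and Steurer (2017) permit dependence, but require mixed moments such as $\mathbb E[Z_i^2Z_j^2]$ to be small relative to pure ones.

The closest work is that of Awasthi and Vijayaraghavan (2018). Besides their semirandom algorithm, they prove identifiability for general supports without an efficient procedure. Garfinkle and Hillar (2019) also give uniqueness results for structured supports. Bhaskara and Tai (2019) treat worst-case data efficiently, but fit a larger dictionary and do not recover the true one.

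In source separation, the scale model is known as variance-dependent mixing. Pham and Cardoso (2001) and Hyvärinen and Hurri (2004) separate such sources using time structure. Recent results on dependent latent variables use data split by environment (Lee et al., 2026; Xu et al., 2026). We observe neither a time order nor environment labels. Kawanabe and Müller (2005) study estimating equations for the scale model and their local stability.

Mesters and Zwiernik (2024) prove generic identifiability under moment restrictions such as (1). Generic square instances can in fact be solved by diagonalizing $T(I)$ after whitening, as in Cardoso (1989). That method needs distinct eigenvalues. It gives no information in Example 1, or for any other coefficient law that is invariant under a transitive group of permutations. Theorem 7 needs no such gap.

Maximizing fourth moments over rotations goes back to factor analysis (Kaiser, 1958). Comon (1994), Zhai et al. (2020) and Rohe and Zeng (2023) characterize the optima of such criteria for independent sources, and doubly stochastic matrices are a familiar tool in that setting. Our constraint $W(I)=I$ resembles the spectral constraints on pseudo-distributions of Ma et al. (2016). What we add is exactness of the relaxation for dependent sources, under the sharp condition of Proposition 10.

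Undoing the symmetrization of moments is a step in the algorithm of Ge et al. (2015) for smoothed Gaussian mixtures with $O(\sqrt n)$ components. Taveira Blomenhofer (2023) uses semidefinite programming over Gram matrices for the related decomposition of sums of powers of forms. With Gaussian values, our model is a mixture that may have exponentially many components. Our proof follows the dual certificate scheme for trace minimization (Candès et al., 2013). Its new ingredients are Lemmas 12 and 13.

## 6. Discussion

We have shown that, for leptokurtic values, efficient dictionary learning needs neither sparse nor random supports. Dependence among the supports contributes a positive semidefinite term to the energy matrix, and our two convex programs remain exact whatever the size of this term.

**Limitations.** Our guarantee for all supports does not cover values of kurtosis below 3. It therefore does not contain the semirandom theorem of Awasthi and Vijayaraghavan (2018), which allows Rademacher values. Assumption 5 excludes dictionaries whose $P_j$ are linearly dependent, such as unions of two orthonormal bases. Our programs have $O(n^4)$ variables, and we have neither optimized the polynomial bounds nor run experiments.

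**Outlook.** Proposition 10 shows that light-tailed values call for information beyond fourth moments. It remains open whether such information can be used efficiently for all identifiable support distributions. The proof of Lemma 12 needs only $16\rho s\le\lambda$, so a better certificate would extend Theorem 8 to random dictionaries with nearly $n^{3/2}$ atoms.

## References

- A. Agarwal, A. Anandkumar, P. Netrapalli. A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952, 2013.
- S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.
- P. Awasthi, A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*, 2018.
- B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
- A. Bhaskara, W. M. Tai. Approximate guarantees for dictionary learning. *COLT*, 2019.
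- E. Candès, T. Strohmer, V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.*, 2013.
- J.-F. Cardoso. Source separation using higher order moments. *ICASSP*, 1989.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
- L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.
- C. Garfinkle, C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 2019.
- R. Ge, Q. Huang, S. Kakade. Learning mixtures of Gaussians in high dimensions. *STOC*, 2015.
- N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
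- A. Hyvärinen, P. Hoyer, M. Inki. Topographic independent component analysis. *Neural Computation*, 2001.
- A. Hyvärinen, J. Hurri. Blind separation of sources that have spatiotemporal variance dependencies. *Signal Processing*, 2004.
- H. Kaiser. The varimax criterion for analytic rotation in factor analysis. *Psychometrika*, 1958.
- M. Kawanabe, K.-R. Müller. Estimating functions for blind separation when sources have variance dependencies. *JMLR*, 2005.
- I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- G. Mesters, P. Zwiernik. Non-independent components analysis. *Annals of Statistics*, 2024.
- A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. *ALT*, 2023.
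- D.-T. Pham, J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 2001.
- K. Rohe, M. Zeng. Vintage factor analysis with Varimax performs statistical inference. *J. R. Stat. Soc. B*, 2023.
- T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
- D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
- J. Sun, Q. Qu, J. Wright. Complete dictionary recovery over the sphere I, II. *IEEE Trans. Inf. Theory*, 2017.
- A. Taveira Blomenhofer. Unique powers-of-forms decompositions from simple Gram spectrahedra. arXiv preprint, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- D. Xu, L. Parkkonen, S. Magliacane, A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.
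- Y. Yu, T. Wang, R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.
- Y. Zhai, Z. Yang, Z. Liao, J. Wright, Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*, 2020.

## Appendix A. Proofs

We write $x\lesssim y$ if $x\le qy$ for a fixed polynomial $q$ in $n$, $B$, $1/\gamma$, $1/\delta$ and, for Theorem 8, $1/\lambda$. Both theorems have $m\le n^2$, because the $P_j$ are linearly independent. We prove the theorems with failure probability $2\delta$, which suffices after halving $\delta$.

We use two standard facts about self-adjoint operators $M,M'$ on a Euclidean space.

**(F1)** If $g:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz, then $\|g(M)-g(M')\|_F\le\ell\|M-M'\|_F$. Indeed, in terms of the eigenpairs of $M$ and $M'$, the square of the left side is $\sum_{i,j}(g(\mu_i)-g(\mu'_j))^2\langle v_i,v'_j\rangle^2$.

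**(F2)** The ordered eigenvalues of $M$ and $M'$ differ by at most $\|M-M'\|$. Suppose that the $i$-th eigenvalue of $M$ is simple and at distance at least $\kappa$ from the others. Then the $i$-th unit eigenvectors of $M$ and $M'$ differ, up to sign, by at most $2^{3/2}\|M-M'\|/\kappa$ (Yu et al., 2015).

### A.1 Auxiliary Lemmata

**Proof of Lemma 3.** By (1), for every $u\in\mathbb R^n$,
$$\mathbb E\langle u,X\rangle^4=\sum_j\mathbb E[Z_j^4]\langle u,a_j\rangle^4+3\sum_{i\ne j}\mathbb E[Z_i^2Z_j^2]\langle u,a_i\rangle^2\langle u,a_j\rangle^2=3\langle K^\star,u^{\otimes4}\rangle .$$
A fully symmetric tensor is determined by its quartic form. ∎

The next lemma extends the calculation of Example 1 to all of $\mathcal W$.

**Lemma 11 (Exactness of the relaxation).** Suppose that $\mathbb EZ_j^2=1$. Let $u_1,\dots,u_m$ be an orthonormal basis of $\mathbb R^m$, and set
$$T=\operatorname{Sym}\sum_{i,j}C_{ij}\,u_iu_i^\top\otimes u_ju_j^\top,\qquad W^\star=\sum_ju_j^{\otimes4}.$$
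For $W\in\mathcal W$, put $w_{ij}=\langle u_iu_i^\top,W(u_ju_j^\top)\rangle$. Then $w_{ij}\ge0$, and
$$\langle T,W^\star-W\rangle=\frac12\sum_{i\ne j}D_{ij}w_{ij},\qquad\|W-W^\star\|_F^2\le2\sum_{i\ne j}w_{ij}.$$

*Proof.* Let $Q=(u_iu_j^\top+u_ju_i^\top)/2$. Full symmetry gives $w_{ij}=\langle Q,W(Q)\rangle\ge0$. Moreover, $\sum_jw_{ij}=u_i^\top W(I)u_i=1$. Hence $w$ is symmetric and doubly stochastic. Since $\langle T,W\rangle=\sum_{i,j}C_{ij}w_{ij}$ and $\langle T,W^\star\rangle=\operatorname{tr}C$, we obtain
$$\langle T,W^\star-W\rangle=\sum_{i,j}w_{ij}\Big(\frac{C_{ii}+C_{jj}}2-C_{ij}\Big).$$
This is the first identity.

Double stochasticity holds in every orthonormal basis. Let $Q\in\mathbb S$ have eigenvalue vector $\theta$, and let $w'$ be the matrix formed like $w$ in an eigenbasis of $Q$. Then
$$\langle Q,W(Q)\rangle=\theta^\top w'\theta\le\|\theta\|^2=\|Q\|_F^2 .$$
Thus $0\preceq W\preceq\mathrm{Id}$, and
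$$\|W\|_F^2\le\operatorname{tr}W=\sum_{a,b}W_{abab}=\sum_{a,b}W_{aabb}=m .$$
Finally, $\|W^\star\|_F^2=m$ and $\langle W,W^\star\rangle=\sum_jw_{jj}=m-\sum_{i\ne j}w_{ij}$. Expanding $\|W-W^\star\|_F^2$ gives the inequality. ∎

For the next three lemmas, suppose that Assumption 5 holds. Let $\Pi$ be the orthogonal projection of $\mathbb S$ onto $L=\operatorname{span}\{P_j\}$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Then
$$\Pi=\sum_{i,j}(\Gamma^{-1})_{ij}\,P_i\otimes P_j,\qquad\sum_jP_j\otimes P_j\succeq\lambda\Pi .\tag{4}$$
For $K\in\mathbb O$, write $K_\perp=\Pi^\perp K\Pi^\perp$ and $K_{\mathcal T}=K-K_\perp$. The map $K\mapsto K_{\mathcal T}$ is the orthogonal projection onto $\mathcal T=\{K\in\mathbb O:K_\perp=0\}$.

We have $s\ge1$ and $\sum_j\Gamma_{ij}=\|A^\top a_i\|^2\le s$. Therefore
$$\sum_{j\ne i}\Gamma_{ij}\le s-1,\qquad\sum_{j\ne i}\Gamma_{ij}^2\le\rho^2(s-1).\tag{5}$$

**Lemma 12 (Symmetrization near the atoms).**

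(a) Every $K\in\mathcal T$ satisfies $\|\operatorname{Sym}K\|_F\ge\frac12\|K\|_F$.

(b) If $K=\sum_{i\ne j}g_{ij}P_i\otimes P_j$ with $g$ symmetric, then $\|K-\operatorname{Sym}K\|_F^2\ge\frac12\|K\|_F^2$.

*Proof.* Put $\chi(K)=\sum_{a,b,c,d}K_{abcd}K_{acbd}$. Since $\operatorname{Sym}$ is an orthogonal projection,
$$\|\operatorname{Sym}K\|_F^2=\langle K,\operatorname{Sym}K\rangle=\tfrac13\big(\|K\|_F^2+2\chi(K)\big).\tag{6}$$

Suppose that $K=(J+J^\top)/2$, where $J=\sum_iP_i\otimes Q_i$ with $Q_i\in\mathbb S$. In the expansion of $\chi(K)$, each pair $(i,j)$ contributes four terms. By cyclicity of the trace and transposition, each equals $\frac14\operatorname{tr}(P_iP_jQ_iQ_j)$. Hence
$$\chi(K)=\sum_{i,j}\langle a_i,a_j\rangle\,\langle Q_ia_j,Q_ja_i\rangle .$$
By Cauchy–Schwarz, the terms with $i\ne j$ have total modulus at most
$$\rho\sum_{i,j}\|Q_ia_j\|^2=\rho\sum_i\|Q_iA\|_F^2\le\rho s\sum_i\|Q_i\|_F^2 .$$
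Also, $\|J\|_F^2=\sum_{i,j}\Gamma_{ij}\langle Q_i,Q_j\rangle\ge\lambda\sum_i\|Q_i\|_F^2$. As $\rho s/\lambda\le1/16$, we conclude that
$$\Big|\chi(K)-\sum_i\|Q_ia_i\|^2\Big|\le\tfrac1{16}\|J\|_F^2 .\tag{7}$$

For (a), take $J=\Pi K\Pi+2\,\Pi K\Pi^\perp$. Its range lies in $L$, so it has the required form. Moreover, $(J+J^\top)/2=K$ and $\|J\|_F^2\le2\|K\|_F^2$. By (7), $\chi(K)\ge-\frac18\|K\|_F^2$. Now (6) gives $\|\operatorname{Sym}K\|_F^2\ge\frac14\|K\|_F^2$.

For (b), set $g_{ii}=0$ and take $J=K$, so that $Q_i=\sum_jg_{ij}P_j$. Then $\|K\|_F^2=\operatorname{tr}(g\Gamma g\Gamma)\ge\lambda^2\|g\|_F^2$, and
$$\sum_i\|Q_ia_i\|^2=\sum_i\Big\|\sum_{j\ne i}g_{ij}\langle a_i,a_j\rangle a_j\Big\|^2\le s\rho^2\|g\|_F^2\le\tfrac1{256}\|K\|_F^2 .$$
By (7), $\chi(K)\le\frac14\|K\|_F^2$. Hence (6) gives
$$\|K-\operatorname{Sym}K\|_F^2=\tfrac23\big(\|K\|_F^2-\chi(K)\big)\ge\tfrac12\|K\|_F^2 .\qquad∎$$

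**Lemma 13 (Dual certificate).** There is a fully symmetric $W\in\mathbb O$ with $W_{\mathcal T}=\Pi$ and $\|W_\perp\|\le1/2$.

*Proof.* We construct an approximate certificate and then correct it. Let $Y$ be $\Gamma^{-1}$ with its diagonal set to zero. Define the fully symmetric tensor
$$W_0=\sum_j(\Gamma^{-1})_{jj}\,P_j\otimes P_j+3\operatorname{Sym}\sum_{i\ne j}Y_{ij}\,P_i\otimes P_j .$$
By (4) and the formula for $\operatorname{Sym}$, we have $W_0=\Pi+2\Xi$, where
$$\Xi(Q)=\sum_{i\ne j}Y_{ij}P_iQP_j=A\big(Y\circ(A^\top QA)\big)A^\top .\tag{8}$$

First we bound the operator norm of $\Xi$. With $\Gamma_0=\Gamma-I$, we have
$$\Gamma^{-1}=I-\Gamma_0+\Gamma_0\Gamma^{-1}\Gamma_0,\qquad\Gamma^{-1}-I=-\Gamma^{-1}\Gamma_0 .$$
Together with (5), these identities give, respectively,
$$\max_{i,j}|Y_{ij}|\le\rho^2+\frac{\rho^2(s-1)}\lambda\le\frac{\rho^2s}\lambda,\qquad\|Y\|_F^2\le\frac{\rho^2sm}{\lambda^2}.$$
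Gershgorin's theorem for $A^\top A$ gives $s\le1+m\rho$. Since $s\le m$ and $\rho s\le1$, it follows that $s^2\le s+m\rho s\le2m$. Assumption 5 says that $\rho^2s^2\sqrt m\le\lambda^2/256$, so (8) yields
$$\|\Xi\|\le s^2\max_{i,j}|Y_{ij}|\le\frac{\sqrt2\,\rho^2s^2\sqrt m}{\lambda}\le\frac1{128}.$$

Next we bound the Frobenius norm of $\Xi_{\mathcal T}$. For $i\ne j$, (5) gives
$$(\Gamma^2)_{ij}\le2\rho^2+\rho^2(s-1)\le2\rho^2s .$$
By (8), $\|\Xi(P_l)\|_F^2\le s^2\sum_{i\ne j}Y_{ij}^2\Gamma_{il}\Gamma_{jl}$. Summing over $l$ and using (4), we get
$$\|\Xi\Pi\|_F^2\le\frac1\lambda\sum_l\|\Xi(P_l)\|_F^2\le\frac{s^2}\lambda\sum_{i\ne j}Y_{ij}^2(\Gamma^2)_{ij}\le\frac{2\rho^4s^4m}{\lambda^3}\le\frac2{256^2}.$$
Therefore $\|\Xi_{\mathcal T}\|_F\le\sqrt2\,\|\Xi\Pi\|_F\le1/128$.

Finally, regard $\operatorname{Sym}$ as a map from $\mathcal T$ to the fully symmetric tensors. By Lemma 12(a), its smallest singular value is at least $1/2$. Its adjoint $W\mapsto W_{\mathcal T}$ is thus onto $\mathcal T$, with a right inverse of norm at most 2. So there is a fully symmetric $W_1$ with $(W_1)_{\mathcal T}=2\Xi_{\mathcal T}$ and $\|W_1\|_F\le1/32$. The tensor $W=W_0-W_1$ satisfies $W_{\mathcal T}=\Pi$ and
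$$\|W_\perp\|\le2\|\Xi\|+\|W_1\|_F\le\tfrac1{64}+\tfrac1{32}<\tfrac12 .\qquad∎$$

**Lemma 14 (Stable desymmetrization).** Suppose that $C\succeq0$ and $\|\hat T-T\|_F\le\eta$. Then Step 1 of Algorithm 2 returns $\hat K$ with $\|\hat K-K^\star\|_F\le40n\eta$.

*Proof.* Put $\Delta=\hat K-K^\star$. The operator $K^\star$ is feasible, and by Lemma 3 its objective value is at most $\operatorname{tr}K^\star+2n\eta$. The objective value of $\hat K$ is at least $\operatorname{tr}\hat K+2n(\|\operatorname{Sym}\Delta\|_F-\eta)$. Near-optimality therefore gives
$$\operatorname{tr}\Delta+2n\|\operatorname{Sym}\Delta\|_F\le5n\eta .$$

Since $K^\star_\perp=0$, we have $\Delta_\perp=\hat K_\perp\succeq0$. Put $t=\operatorname{tr}\Delta_\perp$, so that $\|\Delta_\perp\|_F\le t$. Let $W$ be the certificate of Lemma 13. It has $\|W\|\le1$, and hence $\|W\|_F\le n$. As $\mathrm{Id}-W=\Pi^\perp-W_\perp$ and $W$ is fully symmetric,
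$$\operatorname{tr}\Delta=\langle\Pi^\perp-W_\perp,\Delta_\perp\rangle+\langle W,\operatorname{Sym}\Delta\rangle\ge\tfrac t2-n\|\operatorname{Sym}\Delta\|_F .$$
The two displays imply $t\le10n\eta$ and $\|\operatorname{Sym}\Delta\|_F\le5\eta$. By Lemma 12(a),
$$\|\Delta_{\mathcal T}\|_F\le2\|\operatorname{Sym}\Delta_{\mathcal T}\|_F\le2(5\eta+t).$$
Thus $\|\Delta\|_F\le10\eta+3t\le40n\eta$. ∎

### A.2 Proof of Theorem 7

**Sampling.** Let $z_t$ be the hidden coefficient vectors. Let $\hat\Sigma$ be their empirical second moment matrix and $\hat T_Z$ their empirical tensor, and put $T_Z=\frac13\mathbb E[Z^{\otimes4}]$. By Hölder's inequality, each entry of $\hat\Sigma$ and of $\hat T_Z$ has variance at most $B/N$, and $\|T_Z\|_F\le m^2\sqrt B$.

Take $\eta\le1/2$ and $N\ge2m^4B/(\delta\eta^2)$. By Markov's inequality, with probability at least $1-\delta$,
$$\|\hat\Sigma-I\|_F\le\eta,\qquad\|\hat T_Z-T_Z\|_F\le\eta .$$
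We fix samples with this property.

**Whitening.** The matrices $F$ and $A\hat\Sigma^{1/2}$ have full column rank, and $FF^\top=A\hat\Sigma A^\top$. Hence $F=A\hat\Sigma^{1/2}U^\top$ for an orthogonal matrix $U$, and $F^+x_t=U\hat\Sigma^{-1/2}z_t$.

Let $T=U^{\otimes4}T_Z$. By Lemma 3, this is the tensor of Lemma 11 for the columns $u_j$ of $U$. Since $\|\hat\Sigma^{-1/2}-I\|\le\eta$,
$$\|\hat T-T\|_F\le(1+\eta)^4\eta+\big((1+\eta)^4-1\big)m^2\sqrt B\le15m^2\sqrt B\,\eta .$$

**Optimization.** The tensor $W^\star=\sum_ju_j^{\otimes4}$ lies in $\mathcal W$. Lemma 11, Assumption 4 and the near-optimality of $\hat W$ give
$$\frac\gamma4\|\hat W-W^\star\|_F^2\le\langle T,W^\star-\hat W\rangle\le\|\hat T-T\|_F\,\|\hat W-W^\star\|_F+\eta^2 .$$
Consequently,
$$\|\hat W-W^\star\|_F\le\frac{4\|\hat T-T\|_F}\gamma+\frac{2\eta}{\sqrt\gamma}\lesssim\eta .$$

**Rounding.** We have $W^\star(G)=\sum_jg_ju_ju_j^\top$, where the $g_j=\langle G,u_ju_j^\top\rangle$ are independent standard Gaussians. For $i\ne j$ and $x>0$, $\mathbb P(|g_i-g_j|\le x)\le x$. So, with probability at least $1-\delta$, all these gaps are at least $\delta/m^2$ and $\|G\|_F\le m\sqrt{2/\delta}$.

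On this event, $\|\hat W(G)-W^\star(G)\|\lesssim\eta$. By (F2), $\|\hat U-UR\|_F\lesssim\eta$ for a signed permutation matrix $R$. Therefore
$$\hat A=A\,\hat\Sigma^{1/2}U^\top\hat U=A(R+\Delta),\qquad\|\Delta\|_F\lesssim\eta .$$
Taking $\eta$ to be $\varepsilon$ divided by a suitable polynomial completes the proof. ∎

### A.3 Proof of Theorem 8

**Sampling.** Since $\|X\|\le\sum_j|Z_j|$, we have
$$\mathbb E\|\hat T-T\|_F^2\le\frac{\mathbb E\|X\|^8}N\le\frac{m^8B}N .$$
For $N\ge m^8B/(\delta\eta^2)$, Markov's inequality and Lemma 14 give $\|\hat K-K^\star\|_F\le40n\eta$ with probability at least $1-\delta$.

We first analyze Steps 2–4 with $K^\star$ in place of $\hat K$, dropping the hats. We then bound the effect of the error.

**The span of the $P_j$.** The range of $K^\star$ lies in $L$, and $K^\star\succeq\gamma\lambda\Pi$ by (4). Hence $\operatorname{clip}(K^\star/(\gamma\lambda))=\Pi$.

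**The span of the $P_j\otimes P_j$.** Let $\mathcal N=\operatorname{span}\{P_j\otimes P_j\}$, a subspace of $\mathcal L=\{\Pi K\Pi:K\in\mathbb O\}$. The positive semidefinite map $\mathcal M$ fixes $\mathcal N$ pointwise and vanishes on $\mathcal L^\perp$.

Let $K\in\mathcal L$ be orthogonal to $\mathcal N$. Write $K=K_0+K_1$, where $K_0\in\mathcal N$ and $K_1$ has the form in Lemma 12(b). Orthogonality gives $\|K_1\|_F\ge\|K\|_F$. Moreover, $K-\operatorname{Sym}K=K_1-\operatorname{Sym}K_1$. Thus
$$\langle K,\mathcal M(K)\rangle=\|K\|_F^2-\|K_1-\operatorname{Sym}K_1\|_F^2\le\tfrac12\|K\|_F^2 .$$
So all eigenvalues of $\mathcal M$ on $\mathcal N^\perp$ are at most $1/2$. It follows that $\mathcal R=\operatorname{clip}(2\mathcal M-1)$ is the orthogonal projection onto $\mathcal N$.

**Orthogonalization.** The Gram matrix of the tensors $P_j\otimes P_j$ is $\Omega=\Gamma\circ\Gamma$. It has unit diagonal, and by (5) its off-diagonal row sums are at most $1/256$. Hence its eigenvalues lie in $[1/2,2]$. By the Neumann series, so do the entries of $\omega=\Omega^{-1}\mathbf 1$. Since $\langle\mathrm{Id},P_j\otimes P_j\rangle=1$, the normal equations give
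$$\mathcal R(\mathrm{Id})=\sum_j\omega_j\,P_j\otimes P_j,\qquad\mathcal R(G)=\sum_jg_j\,P_j\otimes P_j,\quad g\sim N(0,\Omega^{-1}).$$

By (4) and (5), the operator $\mathcal R(\mathrm{Id})$ has range $L$ and nonzero eigenvalues in $[\lambda/2,2s]$. Thus $\Psi$ acts on $L$ as its inverse square root. The matrices $U_j=\sqrt{\omega_j}\,\Psi(P_j)$ therefore satisfy $\sum_jU_j\otimes U_j=\Pi$. As $\dim L=m$, they form an orthonormal basis of $L$, and
$$H=\sum_jh_j\,U_j\otimes U_j,\qquad h_j=g_j/\omega_j .$$

**Eigenvalue gaps.** The centered Gaussian vector $h$ has covariance at least $I/8$. So each $h_j$, and each $h_i-h_j$ with $i\ne j$, has modulus at most $x$ with probability at most $3x$. Hence, with probability at least $1-\delta$, the numbers $0,h_1,\dots,h_m$ are pairwise at least $\kappa=\delta/(6m^2)$ apart and $\|G\|_F\le n^2\sqrt{2/\delta}$.

On this event, Step 4 finds the matrices $\pm U_j$. Since $\Psi^{-1}(U_j)=\sqrt{\omega_j}\,a_ja_j^\top$, it returns the atoms up to order and signs.

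**Stability.** Now run the algorithm on $\hat K$ with the same $G$. By (F1),
$$\|\hat\Pi-\Pi\|_F\le\frac{40n\eta}{\gamma\lambda}.$$
Both operators have norm at most one, so $\|\hat{\mathcal M}-\mathcal M\|\le4\|\hat\Pi-\Pi\|$. As $\dim\mathbb O\le n^4$, another use of (F1) gives
$$\|\hat{\mathcal R}-\mathcal R\|_F\le8n^2\|\hat\Pi-\Pi\|\lesssim\eta .$$

The function $f$ is bounded by $(2/\lambda)^{1/2}$, and both $f$ and $1/f$ are $(2/\lambda)^{3/2}$-Lipschitz. Therefore
$$\|\hat\Psi-\Psi\|_F\lesssim\eta,\qquad\|\hat\Psi^{-1}-\Psi^{-1}\|_F\lesssim\eta,\qquad\|\hat H-H\|_F\lesssim\eta .$$
Choose $\eta$ so small that $\|\hat H-H\|<\kappa/2$. By (F2), the $m$ eigenvalues of $\hat H$ of largest modulus correspond to $h_1,\dots,h_m$. After reordering and changing signs, $\|\hat U_j-U_j\|_F\lesssim\eta$. Since $\|\Psi^{-1}\|\le\sqrt{2s}$,
$$\big\|\hat\Psi^{-1}(\hat U_j)-\sqrt{\omega_j}\,a_ja_j^\top\big\|_F\lesssim\eta .$$

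The matrix $\sqrt{\omega_j}\,a_ja_j^\top$ has one nonzero eigenvalue, which is at least $1/\sqrt2$. Once the last error is below $1/4$, (F2) gives $\|\hat a_j\mp a_j\|\lesssim\eta$ for one choice of sign. As $\|A\|\ge1$, taking $\eta$ to be $\varepsilon$ divided by a suitable polynomial completes the proof. ∎

### A.4 Remaining Proofs

**Proof of Lemma 6.** The vectors $\sqrt n\,a_j$ are independent and isotropic, with bounded sub-Gaussian norm. A union bound and the standard norm bound for matrices with such rows give
$$\rho=O\big(\sqrt{\log n/n}\big),\qquad s=O(m/n)$$
with probability $1-o(1)$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1). Hence $\rho sm^{1/4}=O(c^{5/4})$, which is at most $1/32$ for small $c$.

It remains to show that $\Gamma\succeq I/2$. Put $\bar P_j=P_j-I/n$. Then
$$\Gamma=(1-1/n)I+\mathbf 1\mathbf 1^\top/n+E,$$
where $E$ has zero diagonal and $E_{ij}=\langle\bar P_i,\bar P_j\rangle$ for $i\ne j$. The $\bar P_j$ are independent and centered. Their covariance operator $\Theta$ is $\frac2{n(n+2)}$ times the projection onto the traceless symmetric matrices.

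Expand $\mathbb E\operatorname{tr}E^4$ over closed walks of length four. A walk with four distinct vertices contributes $\operatorname{tr}\Theta^4=O(n^{-6})$. At most $2m^3$ other walks contribute. By Hölder's inequality, each of them contributes at most $\mathbb E[E_{12}^4]=O(n^{-4})$. Thus
$$\mathbb E\operatorname{tr}E^4=O(m^4n^{-6}+m^3n^{-4})=o(1).$$
So $\|E\|\le1/4$ with probability $1-o(1)$, and then $\Gamma\succeq I/2$ for $n\ge4$. ∎

**Proof of Corollary 9.** For part 1, the standardized coefficients $\sigma_j\xi_j/\sqrt{p_j}$ have eighth moments at most $B/p^3$. In (3), $V_j=\sigma_j/p_j$ has $\mathbb EV_j^2\ge1$, and $|V_i-V_j|\ge1$ whenever $\sigma_i\ne\sigma_j$. Hence $D_{ij}\ge\mathbb P(\sigma_i\ne\sigma_j)+2\alpha/3$.

For part 2, formula (2) gives $C\succeq\mathbb E[\sigma\sigma^\top]+(\alpha p/3)I$. ∎

**Proof of Proposition 10.**

1. Apply Lemma 11 with $u_j=a_j$ and $W=\sum_kb_k^{\otimes4}$. If all contrasts are positive, then a maximizer has $w_{ij}=0$ for all $i\ne j$. Each $b_k$ is then an atom up to sign. If $D_{ij}\le0$, replace $a_i,a_j$ by $(a_i\pm a_j)/\sqrt2$. This changes $\langle T,W\rangle$ by $-D_{ij}/2\ge0$.

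2. Absorb the scales into $A$, so that $\mathbb E\sigma_j^2=1$. By (3), $D_{ij}=\mathbb E(\sigma_i^2-\sigma_j^2)^2\ge0$. If this vanishes, then $\sigma_i=\sigma_j$ almost surely. The law of $Z$ is then invariant under rotations of coordinates $i$ and $j$. Applying any such rotation to the two columns of $A$ leaves the law of $X$ unchanged.

3. Let the kurtosis be $\beta\in[1,3]$, and include each atom independently with probability $p=\beta/3$. The $Z_j$ are independent and symmetric, with variance $p$ and fourth moment $p\beta=3p^2$. Their joint moments up to order four are those of $N(0,pI)$, which is rotation invariant.

4. Take $A=I_2$ with the supports $\{1\}$ and $\{2\}$ equally likely. Take also $A'=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ with the support always equal to $\{1,2\}$. In both cases, $X$ is uniform on $\{\pm e_1,\pm e_2\}$. ∎
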